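# A Short Proof of the Average-Case 2k-Sample Guarantee for Random CRISP Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Abdolhosseini Moghadam and Radha stated that their CRISP scheme, on average, recovers a real $k$-sparse signal of length $n$ from $k<m\le 2k$ noiseless complex samples in $O(k\log k\log(n/k))$ operations. We give a short proof. For a fixed signal, three random non-zero entries per column and $1.9k\le m\le 2k$, the failure probability is $O(1/k)$. As in the original, arithmetic is exact and the matrix is stored with its rows sorted by phase. The proof gives each sample an auxiliary mean-zero weight satisfying $Z^2=Z+1$. One expectation then bounds the decoding obstructions of all sizes, and Hoeffding's inequality estimates it. We also show that, for each fixed column weight, the solver usually fails when $m/k$ is close enough to one.**

***Index Terms*—Compressed sensing, CRISP, peeling, stopping sets**

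## I. Introduction

Let $x\in\mathbb R^n$ have $k$ non-zero coordinates. Compressed sensing asks for an $m\times n$ matrix $P$ with few rows, together with a fast solver that finds $x$ from $y=Px$. In the Complex Randomness-in-Structured Projection (CRISP) scheme [1], $P$ is sparse and its non-zero entries have random phases. A sample that involves only one non-zero coefficient reveals its position and its value. The solver subtracts that coefficient and repeats, a procedure known as *peeling*.

The main result of [1], its Lemma 1, is that on average the number of samples required satisfies $k<m\le2k$, and that decoding costs $O(k\log k\log(n/k))$. The argument there is heuristic. It replaces random quantities by their means and treats the instance left after each round as freshly random.

A rigorous sample bound follows from the theory of random hypergraphs. With three entries per column, peeling succeeds with high probability once $m\ge1.23k$ [2]. The standard proof, as in Goodrich and Mitzenmacher [3, Theorem 1], has two parts. An analysis of the evolving process, by branching processes or differential equations together with concentration [2], [4], shows that few coefficients survive. A union bound then excludes small sets of survivors. The same division appears in compressed sensing [5] and in recent work on sketches [6, Appendix A]. Janson and Luczak [7] simplified the process analysis for graph cores by using empirical distributions.

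The elementary union bound in [3] cannot do the whole job at $m=2k$, since its term for the full support grows roughly like $(27/16)^{k/2}$. Sharper union bounds enumerate the obstructions, called *stopping sets*, size by size through generating functions or recursions [8]–[10].

In this paper we bound the expected number of stopping sets of all sizes at once. We do not track the process, enumerate configurations, or separate small sets from large ones. The result is the $2k$ guarantee of [1]; we do not reach the sharper constant of [2].

The closest precedent for the method is Calkin's count of dependent sets of sparse binary vectors [11], which amounts to detecting even row counts with random signs. We replace the signs, which satisfy $Z^2=1$, by weights that satisfy $Z^2=Z+1$. It is a familiar fact that a mean-zero variable cancels the terms in which it appears exactly once. It is used, for example in [12], to bound moments by counting hypergraphs, and we use it in the opposite direction. We know of no earlier use of these weights for peeling.

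Section II defines the scheme and proves the sample and complexity bounds. Its only non-elementary input is Hoeffding's inequality. Section III adds two complements: the complexity bound also holds for the round-by-round schedule of [1], and $m/k$ must stay bounded away from one when the column weight is fixed. Section IV concludes.

## II. Recovery from Sparse Random Projections

Throughout, $n\ge k\ge2$, and $x\in\mathbb R^n$ is a fixed signal with support $X$ of size $k$. Probabilities and averages refer to the random matrix, unless auxiliary variables are introduced. Logarithms are to base two. We write $\log(2n/k)$ so that the bounds remain meaningful for $n$ close to $k$; for $n\ge 2k$ it is at most $2\log(n/k)$.

### A. The Projection Matrix

We use the random ensemble of [1, Algorithms 1 and 2], which is the model analyzed there. Each column independently chooses a uniformly random set of $K$ distinct rows, where $K$ is a design parameter. Let $M_i$ be the set of columns that choose row $i$. With $\mathrm j=\sqrt{-1}$, put
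$$P_{il}=e^{\mathrm j\phi_{il}}\quad(l\in M_i),\qquad P_{il}=0\quad(l\notin M_i),$$
where the phases are independent and uniform on $[0,\pi)$. The column permutation applied in [1] does not change this distribution.

As in [1], exact arithmetic and phase comparisons have unit cost, and the non-zero entries of each row are stored in order of phase. Each column also lists its $K$ non-zero entries. The solver outputs a list of positions and values.

### B. The Solver

We begin with the phase test of [1], in a form that allows negative coefficients and covers all stages of decoding simultaneously.

**Proposition 1.** *With probability one, the following holds for every row $i$, every $T\subseteq X\cap M_i$ and every $l\in M_i$. If $\zeta=\sum_{t\in T}P_{it}x_t$, then $\zeta=0$ exactly when $T=\emptyset$, and $\zeta/P_{il}$ is a non-zero real number exactly when $T=\{l\}$.*

*Proof.* Fix the sets $M_i$. The cases $T=\emptyset$ and $T=\{l\}$ are immediate. Otherwise choose $t\in T\setminus\{l\}$ and condition on every phase except $\phi_{it}$. Then
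$$\operatorname{Im}(\zeta/P_{il})=x_t\sin(\phi_{it}-\phi_{il})+\text{constant},$$
which vanishes for at most two values of $\phi_{it}$. So $\zeta/P_{il}$ is almost surely not real. There are only finitely many triples $(i,T,l)$. ∎

Let $z$ be the current vector of residual samples. To *test* row $i$, check that $z_i\ne0$ and look for $\arg z_i \pmod\pi$ among the phases of that row by binary search. As is usual for peeling [3], [4], we retest a row only after it changes.

> **Input:** $y$ and $P$.
>
> 1. Set $z=y$ and put all $m$ rows in a queue.
> 2. While the queue is non-empty, remove a row $i$ and test it. If the test finds column $l$:
>    - set $v=z_i/P_{il}$ and output $(l,v)$;
>    - subtract $v$ times column $l$ from $z$;
>    - append the $K$ rows of column $l$ to the queue.
> 3. Report success if $z=0$, and failure otherwise.

**Algorithm 1:** The CRISP solver with a queue.

Let $R\subseteq X$ be the set of coefficients not yet recovered. By Proposition 1 and induction, $z_i=\sum_{t\in R\cap M_i}P_{it}x_t$ at all times, and every output is correct. A test succeeds exactly when $|R\cap M_i|=1$, and $z=0$ exactly when $R=\emptyset$.

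Call a non-empty set $S\subseteq X$ a *stopping set* if $|S\cap M_i|\ne1$ for every row $i$. When the queue empties, each row has failed a test since it last changed. Hence **the solver can fail only if a stopping set exists**. Every stopping set has at least two elements.

### C. Analysis of the Average Case

**Theorem 1.** *Let $K=3$ and $1.9k\le m\le2k$. For every fixed real $k$-sparse signal, Algorithm 1 recovers the signal exactly with probability $1-O(1/k)$. Almost surely it uses $O(k\log k\log(2n/k))$ operations, and its expected cost is $O(k\log(2n/k))$. The implied constants are absolute.*

*Proof.* For the probability bound we may assume that $k\ge100$.

**Balls and weighted bins.** Give the $m$ rows, viewed as bins, independent weights
$$Z_i=\frac{1\pm\sqrt5}{2}\quad\text{with probability}\quad\frac{5\mp\sqrt5}{10},$$
and let $W=(Z_1+\dots+Z_m)/m$. We have $\mathbb EZ_i=0$ and $Z_i^2=Z_i+1$. So the moments $\mathbb EZ_i^d$, for $d=0,1,2,\dots$, obey the Fibonacci recurrence and equal
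$$1,\ 0,\ 1,\ 1,\ 2,\ 3,\ 5,\ \dots$$
The moment for $d=1$ is zero, and every other moment is at least one.

Throw $N$ balls independently and uniformly into the bins, and let $d_i$ be the load of bin $i$. Expanding $W^N$ gives one term for each of the $m^N$ placements. Thus
$$\mathbb EW^N=\frac1{m^N}\sum_{\text{placements}}\ \prod_{i=1}^m\mathbb EZ_i^{d_i}\ \ge\ \Pr(\text{no ball is alone in its bin}).\tag{1}$$

**Summing over all sets.** The rows chosen by $s$ columns are distributed as $3s$ independent balls, grouped in triples and conditioned on each triple occupying three different bins. The conditioning event has probability $\rho^s$, where
$$\rho=(1-1/m)(1-2/m)\ge1-3/m\ge1/1.02.$$
By (1), a given set of size $s$ is a stopping set with probability at most $\mathbb Ea^s$, where $a=1.02|W|^3$.

Since $\binom ks\le k^h\binom k{s-h}$ for $h\le s\le k$, the binomial theorem gives
$$\sum_{s\ge h}\binom ks\alpha^s\le(k\alpha)^h(1+\alpha)^k\qquad(\alpha\ge0).\tag{2}$$
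The union bound and the case $h=2$ therefore yield
$$\Pr(\text{a stopping set exists})\le1.02^2\,k^2\,\mathbb E\!\left[W^6\,(1+1.02|W|^3)^k\right].\tag{3}$$

**Estimating the expectation.** For $u\ge0$, the exponential series and the AM–GM inequality give
$$(e^u-1)^2\ge u^2+u^3+\tfrac7{12}u^4\ge\tfrac52u^3.$$
Take $u=\frac34W^2$. Since $\frac52\left(\frac34\right)^3=\frac{135}{128}>1.02^2$, we get
$$1+1.02|W|^3\le e^{0.75W^2}.\tag{4}$$

Hoeffding's inequality [13] states that an average of $m$ independent mean-zero variables, each lying in an interval of length $L$, has absolute value at least $\tau\ge0$ with probability at most $2e^{-2m\tau^2/L^2}$. Here $L=\sqrt5$ and $m\ge1.9k$, so $G=\sqrt k\,|W|$ satisfies
$$\Pr(G\ge t)\le2e^{-0.76t^2}.$$
Splitting according to the integer part of $G$, we obtain, for fixed $p\ge0$ and $0\le c<0.76$,
$$\mathbb E\!\left[|W|^pe^{ckW^2}\right]\le k^{-p/2}\sum_{t=0}^\infty2(t+1)^pe^{c(t+1)^2-0.76t^2}=O(k^{-p/2}).\tag{5}$$
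By (4), and (5) with $p=6$ and $c=0.75$, the right side of (3) is $O(k^2\cdot k^{-3})=O(1/k)$. This proves the recovery claim.

**Cost.** There are at most $m+3k\le5k$ tests. Each test, with its update, costs $O(\log 2n)$. The almost sure bound follows from
$$\log 2n=\log k+\log(2n/k)\le2\log k\,\log(2n/k).$$

More precisely, a test of row $i$ costs $O(\log(2+|M_i|))$. The row is tested once initially and at most once more for each $l\in X\cap M_i$. The mean of $|M_i|$ is at most $1+3n/m$, both unconditionally and given $l\in M_i$. By concavity of the logarithm, the expected total cost is
$$O\big((m+3k)\log(3+3n/m)\big)=O(k\log(2n/k)).\qquad∎$$

## III. Complementary Results

Theorem 1 does not depend on this section, which addresses two further points in [1].

### A. Testing Every Sample in Every Round

The solver in [1] has no queue and tests all $m$ rows in each round. We stop it when a round recovers nothing. It too can fail only if a stopping set exists, and the same weights bound its running time.

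**Proposition 2.** *Under the hypotheses of Theorem 1, with probability $1-O(1/k)$ this schedule recovers $x$ in $O(\log k)$ rounds and $O(k\log k\log(2n/k))$ operations. Its expected cost obeys the same bound.*

*Proof.* Fix $0<\varepsilon\le1/200$ so small that $(2/\varepsilon)^\varepsilon(1+\varepsilon)^3\le1.01$. We may assume that $k$ is large enough for $1.01/\rho\le1.02$. Call a set $S\subseteq X$ of size $s$ *weak* if at most $\varepsilon s$ rows meet it exactly once.

Deleting the lone balls from a placement leaves a placement with no lone ball. A union bound over the deleted balls, followed by (1), gives
$$\Pr(S\text{ is weak})\le\rho^{-s}\sum_{0\le g\le\varepsilon s}\binom{3s}g\,\mathbb E|W|^{3s-g}.$$
Since $|W|\le2$, we have $|W|^{3s-g}\le2^{\varepsilon s}|W|^{(3-\varepsilon)s}$ in this sum. Also,
$$\sum_{g\le\varepsilon s}\binom{3s}g\le\sum_{g=0}^{3s}\binom{3s}g\varepsilon^{g-\varepsilon s}=\varepsilon^{-\varepsilon s}(1+\varepsilon)^{3s}.$$
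Hence $\Pr(S\text{ is weak})\le\mathbb Eb^s$, where $b=1.02|W|^{3-\varepsilon}$.

Weighted AM–GM gives $|W|^{3-\varepsilon}\le|W|^3+\varepsilon W^2$. Together with (4), this shows that
$$1+b\le(1+1.02|W|^3)(1+1.02\varepsilon W^2)\le e^{0.756W^2}.$$
By (2) with $h=3$, and (5), the probability that some set of size at least three is weak is at most
$$\mathbb E\!\left[(kb)^3(1+b)^k\right]=O\!\left(k^{3-(9-3\varepsilon)/2}\right)=O(1/k).$$

So with probability $1-O(1/k)$ there is neither such a set nor a stopping set. A round recovers every coefficient that is alone in some row at the start of that round, and a coefficient occupies only three rows. Thus a round that starts with $s\ge3$ coefficients recovers more than $\varepsilon s/3$ of them. After $O(\log k)$ rounds at most two remain, and two more rounds recover those.

In the exceptional event there are at most $k+1$ rounds, so the expected number of rounds is also $O(\log k)$. Finally, $\sum_i|M_i|=3n$. By concavity, every round costs $O(m\log(2+3n/m))=O(k\log(2n/k))$. ∎

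### B. The Lower End of the Sample Range

When peeling stalls, the solver of [1] has one more step. If the columns of $P$ belonging to the undetermined coordinates are linearly independent over $\mathbb C$, it solves for those coordinates directly. Theorem 1 does not need this step. Even with it, more than $k$ samples are required.

**Proposition 3.** *Fix $K\ge2$. If $K\le m\le(1+e^{-K})k$, the solver succeeds with probability $O_K(1/k)$, with or without the final linear step.*

*Proof.* Let $V$ be the number of rows that meet $X$. A row used to recover a coefficient meets no coefficient that remains afterwards. The rows so used are therefore distinct, and none meets the final set $R$ of unpeeled coefficients. Success requires the columns indexed by $R$, if any, to be linearly independent, so they must meet at least $|R|$ further rows. Thus success implies $V\ge k$.

This is impossible if $m<k$. For $m\ge k$ and large $k$,
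$$\mathbb EV=m\left(1-(1-K/m)^k\right)\le(1+e^{-K})\,k\left(1-(1-K/k)^k\right)=(1-e^{-2K}+o(1))\,k.$$
A column misses two given rows with probability $(1-\frac Km)(1-\frac K{m-1})\le(1-\frac Km)^2$. Hence the $m$ indicators that sum to $V$ have non-positive pairwise covariances, and $\operatorname{Var}V\le m$. Chebyshev's inequality gives $\Pr(V\ge k)=O_K(1/k)$. ∎

For $K=3$ and large $k$, the number of samples required thus lies between $1.04k$ and $\lceil1.9k\rceil$. This confirms both inequalities in $k<m\le2k$. The heuristic in [1] also suggests that *every* fixed ratio $m/k>1$ suffices. Proposition 3 shows that this stronger reading is false for every fixed $K\ge2$.

## IV. Conclusion

For a fixed real $k$-sparse signal, a random CRISP matrix with three entries per column and $1.9k\le m\le2k$ rows permits exact recovery with probability $1-O(1/k)$, within the operation count stated in [1]. Weights with Fibonacci moments reduce the union bound over all stopping sets to one expectation. The guarantee then follows by comparing the growth $e^{0.75t^2}$ of the integrand with the tail bound $2e^{-0.76t^2}$.
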